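# Beating the Square-Root Law by Data Pruning for Node Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How fast can a generalization bound for node classification decrease with the number $k$ of training nodes kept after pruning? The PAC-Bayesian bound of Wang et al. decreases more slowly than $k^{-1/2}$, grows with the network width, and requires the kept nodes themselves to cover the test set. We first observe that no label-blind selection rule can beat $k^{-1/2}$. Then, we give a polynomial-time, label-aware rule that does. Its unweighted subset inherits the hardness and representativeness terms of an arbitrarily large pool of training nodes, at an extra cost of $\tilde O(k^{-1/2-\theta})$. This holds simultaneously for all ReLU classifiers of a given depth and normalized margin $\rho$, in any feature dimension, at any width, and under arbitrary label noise. We obtain $\theta=\Omega(\rho^2)$ in general, and $\theta=\tilde\Omega(\rho)$ when the depth and the number of classes are fixed. Finally, we show that the latter gain is optimal, up to logarithmic factors, among bounds whose prefactor is polynomial in $1/\rho$ and $\ln k$.

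## 1 INTRODUCTION

Data pruning aims at a better relation between error and sample size than random subsampling provides [3]. For node classification, Wang et al. [1] select training nodes whose propagated features are close to those of the test nodes. Their main result, Theorem 3, extends the analysis of Ma et al. [2]. For a selected set $\mathcal S_k$ and an $L$-layer classifier of width $b$, it bounds the test risk minus the empirical margin loss by

$$O\Big(\frac{b\sum_l\|W_l\|_F^2}{k^{\alpha}(\gamma/8)^{2/L}}\Delta(\mathcal S_k)^{2/L}+\frac{\text{log term}}{k^{2\alpha}}+\frac1{k^{1-2\alpha}}+\frac{k-flow(\mathcal S_k)}{k}+Kc\,\Delta(\mathcal S_k)\Big).\tag{1}$$

Here $\alpha<1/4$, $K$ is the number of classes, and $c$ is a smoothness constant. The quantities $\Delta$ and $flow$ measure hardness and representativeness.

This bound does not show that pruning beats ordinary sampling, since it decreases more slowly than $k^{-1/2}$. In high dimension, $\Delta(\mathcal S_k)$ need not decrease at all. Its proof also assumes a small train–test discrepancy under the prior (Assumption 5.2 of [1]). We therefore ask:

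(1) Could a better analysis of the same selection rule beat $k^{-1/2}$?

(2) Can another rule beat it, with no assumption on dimension, width, or label noise?

(3) How large can the gain in the exponent be?

Section 3 answers the first question negatively. Section 4 answers the second with a rounding algorithm and our main result, Theorem 5. Its key ingredient is a multilevel approximation of deep ReLU networks in one fixed kernel space. Theorem 7 answers the third question up to logarithmic factors, for bounds with polynomial prefactors.

## 2 BACKGROUND AND RELATED WORKS

**Node classification.** We use the setting of [1]. A fixed graph has $n$ training nodes $\mathcal V^{(\mathrm{tr})}$ and $m$ test nodes $\mathcal V^{(\mathrm{ts})}$. Node $i$ has a propagated feature vector $H_i\in\mathbb R^f$, such as a row of $(\tilde D^{-1}\tilde A)^dX$. The labels $y_i\in\{1,\dots,K\}$ are independent, with $P(y_i=y)=\eta_y(H_i)$.

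A classifier is a network $h(z)=W_L\sigma(\cdots\sigma(W_1z))$ with ReLU activation $\sigma$ and arbitrary widths. With $B=\max_{i\in\mathcal V^{(\mathrm{tr})}}\|H_i\|_2>0$, put

$$R(h)=B\prod_l\|W_l\|_F,\qquad \Lambda(h)=\prod_l\|W_l\|_2 .$$

The margin $\operatorname{mar}(u,y)=u_y-\max_{j\ne y}u_j$ is $\sqrt2$-Lipschitz in $u$. For a probability vector $\mu$ on nodes, let

$$\hat{\mathcal L}^\gamma_\mu(h)=\sum_i\mu_i\mathbf 1[\operatorname{mar}(h(H_i),y_i)\le\gamma].$$

Let $\mathcal L^\gamma_\mu(h)$ be its expectation over the labels, with $h$ held fixed. A set in the subscript means uniform weights on that set.

For a pool $\mathcal P\subseteq\mathcal V^{(\mathrm{tr})}$, let $\Delta(\mathcal P)=\max_{i\in\mathcal V^{(\mathrm{ts})}}\min_{j\in\mathcal P}\|H_i-H_j\|_2$. Give each test node supply $|\mathcal P|/m$ and each pool node capacity 1. Then $flow(\mathcal P)$ is the largest amount that can be shipped along pairs at distance at most $\Delta(\mathcal P)$.

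**Neural Scaling Laws.** Sorscher et al. [3] beat power-law scaling in a teacher–student perceptron model. Ayed and Hayou [4] prove limitations of score-based pruning. Our subject is the scaling of a worst-case bound that is uniform over classifiers.

**Data Pruning.** For VC dimension $v$, discrepancy methods give subsets with error $\tilde O(k^{-1/2-1/(2v)})$ [5]. This is the closest classical result, but its gain vanishes as the width or feature dimension grows. Discrepancy coresets [6] and kernel thinning [7, 8] improve on sampling for smooth losses or kernel classes, with uniform guarantees governed by dimension or spectral decay. Recent dimension-free results treat sampling for regularized linear classification [9] and nets for halfspaces [10]. Park et al. [11] bound the transductive gap by Wasserstein distances, which, when evaluated on a pruned set, can stay large for the same reason as $\Delta(\mathcal S_k)$. We know of no earlier dimension-free and width-free pruning exponent above $1/2$ for the margin loss of ReLU networks with arbitrary labels.

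**Techniques.** We combine bit-by-bit rounding [12] with the Gram–Schmidt walk [13]. Pairing points is borrowed from [7, 8], and appending identity coordinates from [14]. Our kernel was used for halfspaces in [15] and for networks in [16, 17]. The telescoping in Lemma 9 is inspired by multilevel Monte Carlo [18] and its use in nested quantum estimation [19].

## 3 OBSERVATION OF A SQUARE-ROOT LAW

The selection algorithm of [1] reads only the features and the graph. Any such rule pays for the label noise in its own subset.

**Proposition 1.** For every $L$ and $k\le n$, there is a task with constant $\eta$ and $\Delta\equiv0$ for which the following holds. If a $k$-subset $\mathcal S$ is chosen independently of the labels, then with probability at least $3/16$ some $h$ with $R(h)=1$ satisfies

$$\mathcal L^0_{\mathcal V^{(\mathrm{ts})}}(h)-\hat{\mathcal L}^{1/2}_{\mathcal S}(h)\ge\frac1{4\sqrt k}.$$

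All proofs are in Appendix A. In pruning, unlike active learning, the training labels are already known, so we will use them.

## 4 LABEL-AWARE NODE PRUNING

### 4.1 Modelling

We first match the test set with a probability vector $\mu$ on the training nodes, whose support may be much larger than $k$. We then round $\mu$ to $k$ nodes. The first step is measured by a transport cost.

**Assumption 4.1** (Smoothness, as in [1]). Every $\eta_y$ is $c$-Lipschitz.

**Definition 4.1** (Shift). Give a test–training pair $(i,j)$ the cost $\min\{1,\frac{Kc}2\|H_i-H_j\|_2\}$ if $\|H_i-H_j\|_2\le r$, and the cost 1 otherwise. Then $\operatorname{Shift}_r(\mu)$ is the least expected cost of a coupling between the uniform distribution on $\mathcal V^{(\mathrm{ts})}$ and $\mu$.

This quantity is non-increasing in $r$, and it refines the last two terms of (1).

**Lemma 2.** Under Assumption 4.1, if $\gamma>0$ and $r\Lambda(h)\le\gamma/4$, then

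$$\mathcal L^0_{\mathcal V^{(\mathrm{ts})}}(h)\le\mathcal L_\mu^{3\gamma/8}(h)+\operatorname{Shift}_r(\mu).$$

If $\mu$ is uniform on $\mathcal P$ and $\Delta(\mathcal P)\le r$, then $\operatorname{Shift}_r(\mu)\le1-\frac{flow(\mathcal P)}{|\mathcal P|}+\frac{Kc}2\Delta(\mathcal P)$.

### 4.2 Rounding Problem Solving

For a training node, put $x_i=H_i/B$, a point of the unit ball $\mathbb B$. Define

$$\Phi(x)=(2^{-a}x^{\otimes a})_{a\ge0},\qquad\Psi(x,y)=\Phi(x)\otimes e_y,\qquad\Psi_i=\Psi(x_i,y_i).$$

Then $\langle\Psi_i,\Psi_j\rangle=\mathbf 1[y_i=y_j]/(1-\langle x_i,x_j\rangle/4)$, and $\|\Psi_i\|^2\le4/3$.

Given vectors $b_t$ of norm at most 1, the Gram–Schmidt walk [13] returns in polynomial time random signs $\chi_t$ such that

$$\mathbb E\exp\Big\langle w,\sum_t\chi_tb_t\Big\rangle\le\exp(20\|w\|^2)\quad\text{for every }w.\tag{2}$$

**Algorithm 1: Kernel rounding.**

*Input:* $k\ge2$, and a probability vector $\mu$ on $\mathcal V^{(\mathrm{tr})}$ with all $\mu_i\le1/k$.

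1. Put $J=\lceil\log_2k\rceil$ and $M=2^Jk$. Split $[0,M)$ into intervals of lengths $M\mu_i$. Independently draw one uniform point from each cell $[t-1,t)$, $t=1,\dots,M$. Let $a_i$ count the points in the $i$-th interval.
2. While some $a_i>2^J$, move one unit from it to a node whose count is below $2^J$. Then put $z=2^{-J}a$.
3. For $j=J,\dots,1$:
   - Split the nodes with $2^jz_i$ odd into pairs $(u_t,v_t)$.
   - Run the walk on $b_t=\frac13(\Psi_{u_t}-\Psi_{v_t},\,e_t)$, where the $e_t$ are orthonormal.
   - Add $2^{-j}\chi_t$ to $z_{u_t}$ and subtract it from $z_{v_t}$.
4. Return $\mathcal S=\{i:z_i=1\}$.

In Step 1, each interval has length at most $2^J$, so $a_i\le2^J+1$. Step 2 therefore moves fewer than $k$ units, and a receiving node exists because $n\ge k$.

At the start of round $j$, the numbers $2^jz_i$ are integers in $[0,2^j]$ with sum $2^jk$. So the odd ones form at most $2^{j-1}k$ pairs, and the round makes them even without leaving that range. Also $\|b_t\|^2\le(16/3+1)/9<1$. Hence $|\mathcal S|=k$.

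The walk needs only the Gram matrix of at most $M\le2k^2$ nodes. The running time is thus $O(nf)+\operatorname{poly}(k,f)$, and no model is trained.

### 4.3 Results and Analysis

**Settings.** Fix $L\ge1$, $\rho\in(0,1]$ and $\delta\in(0,1)$. Algorithm 1 uses none of them. Call $(h,\gamma)$ *admissible* if $h$ has depth $L$, $\gamma>0$ and $\gamma\ge\rho R(h)$. This fixes only the scale at which the loss is measured. The data need not be separable.

Throughout, $C$ denotes absolute constants, and $C_0\ge4$ is a sufficiently large one. Put

$$\theta=\max\Big\{2^{-14}\rho^2,\ \frac{\rho}{K\,[C_0(L+\ln(1/\rho))]^{L}}\Big\}\le\frac14,$$

$$\Gamma=\frac{K\sqrt L}{\rho}+\sqrt{\ln\frac2\delta},\qquad\varepsilon_k=\frac{K\,\Gamma\ln(2k/\rho)}{k^{1/2+\theta}}.$$

Let $\mathcal N_L$ be the class of depth-$L$ networks with $K$ outputs and all $\|W_l\|_F\le1$.

**Analysis.** Outside a narrow band of margins, the loss of any network is close to a linear function of $\Psi$.

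**Lemma 3.** For each $g\in\mathcal N_L$ there is $\omega$ with $\|\omega\|\le2\sqrt K\,k^{1/4}$ such that, for all $x\in\mathbb B$ and all $y$, the value $p(x,y)=\langle\omega,\Psi(x,y)\rangle$ lies in $[0,1]$ and satisfies

$$p(x,y)\ge1-2Kk^{-\theta}\ \text{ if }\operatorname{mar}(g(x),y)\le\tfrac{11}{16}\rho,\qquad p(x,y)\le2Kk^{-\theta}\ \text{ if }\operatorname{mar}(g(x),y)\ge\tfrac{13}{16}\rho.$$

The walk balances the linear part and incurs only sampling-type error on the small remainder. This gives a guarantee that needs no model of the labels.

**Proposition 4.** Fix any labels and any input $\mu$. With probability at least $1-\delta$ over Algorithm 1, all admissible $(h,\gamma)$ satisfy

$$\hat{\mathcal L}^{\gamma/2}_\mu(h)\le\hat{\mathcal L}^\gamma_{\mathcal S}(h)+C\varepsilon_k,\qquad\hat{\mathcal L}^{\gamma/2}_{\mathcal S}(h)\le\hat{\mathcal L}^\gamma_\mu(h)+C\varepsilon_k.$$

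Our main result follows from this and Lemma 2.

**Theorem 5.** Suppose Assumption 4.1 holds. Let $k\ge2$, and let $\mu$ be independent of the labels with all $\mu_i\le1/k$. With probability at least $1-\delta$ over the labels and Algorithm 1, all admissible $(h,\gamma)$ satisfy

$$\mathcal L^0_{\mathcal V^{(\mathrm{ts})}}(h)\le\hat{\mathcal L}^\gamma_{\mathcal S}(h)+\operatorname{Shift}_{\gamma/(4\Lambda(h))}(\mu)+C\,\Gamma\|\mu\|_2+C\,\frac{K\,\Gamma\ln(2k/\rho)}{k^{1/2+\theta}}.\tag{3}$$

A linear program chooses $\mu$ so that the bound competes with every large pool.

**Corollary 6.** Fix $r>0$ and $k\le N\le n$. Let $\mu$ minimize $\operatorname{Shift}_r$ subject to all $\mu_i\le1/N$. On the event of Theorem 5, for every pool $\mathcal P$ with $|\mathcal P|\ge N$ and $\Delta(\mathcal P)\le r$, and every admissible $(h,\gamma)$ with $r\Lambda(h)\le\gamma/4$,

$$\mathcal L^0_{\mathcal V^{(\mathrm{ts})}}(h)\le\hat{\mathcal L}^\gamma_{\mathcal S}(h)+\frac{|\mathcal P|-flow(\mathcal P)}{|\mathcal P|}+\frac{Kc}2\Delta(\mathcal P)+\frac{C\Gamma}{\sqrt N}+C\varepsilon_k.$$

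**Remark 1.** These results improve on (1) in three ways.

- *Rate.* For $N\ge k^{1+2\theta}$, the last two terms are $\tilde O(k^{-1/2-\theta})$. So $N^{1/(1+2\theta)}$ nodes, a vanishing fraction of $N$, retain the $N^{-1/2}$ rate up to a factor $O(K\ln(2k/\rho))$.
- *Geometry.* Hardness and representativeness are those of the pool. For example, let the training features be orthonormal, with one test node duplicating each. Every proper subset has $\Delta=\sqrt2$, whereas uniform $\mu$ has zero shift.
- *Assumptions.* The width, Assumption 5.2 of [1], and the requirement that $k$ be large all disappear. Under the bounded-norm assumption of [1], $\rho$ is a constant for fixed $\gamma$ and $L$.

**Remark 2.** In (3), mass transported farther than $\gamma/(4\Lambda(h))$ is charged in full. This is the regime that [1] handles by its Assumption 5.2. If one accepts that assumption, Proposition 4 still applies: it transfers any bound involving $\hat{\mathcal L}^{\gamma/2}_{\mathcal P}$, including (1) for a larger pool, to $\mathcal S$ at cost $C\varepsilon_k$.

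**Remark 3.** Suppose $\hat h$ minimizes $\hat{\mathcal L}^\gamma_{\mathcal S}$ subject to $R(h)\le\gamma/\rho$. By the second inequality of Proposition 4, the term $\hat{\mathcal L}^\gamma_{\mathcal S}(\hat h)$ in (3) may be replaced by the minimum of $\hat{\mathcal L}^{2\gamma}_\mu$ over that class. Thus the subset does not achieve (3) by inflating the empirical loss.

### 4.4 Sensitivity to the Margin

For fixed $L$ and $K$, our gain is $\theta=\Omega(\rho/\ln^L(1/\rho))$ as $\rho\to0$. The next result limits every selection rule, label-aware or not.

**Theorem 7.** Let $c_L=2^{-L/2}/24$ and $2\le k\le2^{c_L/\rho}$. There are two-class tasks with arbitrarily large $n$, constant $\eta$, and zero shift for uniform $\mu$, in which every $k$-subset $\mathcal S$ has an admissible $(h,\gamma)$ with

$$\mathcal L^0_{\mathcal V^{(\mathrm{ts})}}(h)-\hat{\mathcal L}^\gamma_{\mathcal S}(h)\ge\frac1{12\sqrt k\,\log_2k}.$$

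Suppose some rule satisfied (3) with last term $a(\rho^{-1}\ln2k)^ak^{-1/2-\vartheta(\rho)}$, for a constant $a$. Take $k=\lfloor2^{c_L/\rho}\rfloor$ and let $n\to\infty$. Theorem 7 gives $k^{\vartheta(\rho)}\le\rho^{-O(1)}$, so $\vartheta(\rho)=O(\rho\ln(1/\rho))$. At every fixed depth, the best exponent for two-class bounds of this form is therefore $\frac12+\tilde\Theta(\rho)$.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

Label-aware pruning beats the square-root law for norm-bounded ReLU classifiers on propagated features, regardless of dimension and width. The result concerns rates: $\theta$ is numerically small, and we make no empirical claim. We have not determined the exact logarithmic factors in $\theta$, its best dependence on $L$ and $K$, or the best exponent when the prefactor may grow arbitrarily fast in $1/\rho$.

## REFERENCES

[1] Z. Wang et al. Exploring neural scaling law and data pruning methods for node classification on large-scale graphs. WWW 2024.

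[2] J. Ma, J. Deng, Q. Mei. Subgroup generalization and fairness of graph neural networks. NeurIPS 2021.

[3] B. Sorscher et al. Beyond neural scaling laws: beating power law scaling via data pruning. NeurIPS 2022.

[4] F. Ayed, S. Hayou. Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. arXiv:2302.06960.

[5] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. Combinatorica, 1993.

[6] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT 2019.

[7] R. Dwivedi, L. Mackey. Kernel thinning. JMLR, 2024.

[8] A. M. Carrell et al. Low-rank thinning. ICML 2025.

[9] M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726.

[10] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.

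[11] M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257.

[12] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.

[13] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC 2018.

[14] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. JASA, 2024.

[15] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

[16] Y. Zhang, J. Lee, M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML 2016.

[17] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT 2017.

[18] M. Giles. Multilevel Monte Carlo methods. Acta Numerica, 2015.

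[19] J. Blanchet, Y. Hamoudi, M. Szegedy, G. Wang. Quantum speedup of non-linear Monte Carlo problems. 2025.

[20] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT 2018.

[21] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT 2016.

[22] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.

## A FULL THEORETICAL ANALYSIS

Let $\mathcal F_L$ be the scalar-output version of $\mathcal N_L$. Every coordinate of a network in $\mathcal N_L$ belongs to $\mathcal F_L$ and maps $\mathbb B$ into $[-1,1]$.

If $(h,\gamma)$ is admissible, positive homogeneity shows that $g(x)=\rho h(Bx)/\gamma$ belongs to $\mathcal N_L$. The loss of $h$ on the $H_i$ at margin $s\gamma$ equals the loss of $g$ on the $x_i$ at margin $s\rho$. We write the latter as $\hat{\mathcal L}^{s\rho}(g)$.

Besides (2), we use four known results. The $\xi$'s are independent uniform signs.

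- **(F1)** [20, Theorem 1] For any points $x_i$, $\mathbb E\sup_{u\in\mathcal F_L}\sum_i\xi_iu(x_i)\le3\sqrt L\,(\sum_i\|x_i\|^2)^{1/2}$.
- **(F2)** [21] For $\beta$-Lipschitz maps $\phi_i:\mathbb R^K\to\mathbb R$ and any class of functions $g$, $\mathbb E\sup_g\sum_i\xi_i\phi_i(g(x_i))\le\sqrt2\beta\,\mathbb E\sup_g\sum_{i,j}\xi_{ij}g_j(x_i)$.
- **(F3)** [22, Theorem 12.8] Let $\tau\le1\le v$. Suppose a $[-1,1]$-valued class has fat-shattering dimension at most $v$ at scale $\tau/4$. Then on any $M$ points it has a sup-norm $\tau$-cover of log-size at most $Cv\ln^2(2M/\tau)$.
- **(F4)** (Jackson's theorem) A 1-Lipschitz $2\pi$-periodic function is uniformly within $C/D$ of a real trigonometric polynomial of degree at most $D$.

### A.1 Analysis of sampling error

**Lemma 8.** Let $(X_i,Y_i)$ be finitely many independent, finitely supported random elements of $\mathbb B\times\{1,\dots,K\}$. Fix weights $w_i>0$ and an $(8/\rho)$-Lipschitz function $\phi:\mathbb R\to[0,1]$. Put $G(g)=\sum_iw_i\phi(\operatorname{mar}(g(X_i),Y_i))$. With probability at least $1-\delta$,

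$$\sup_{g\in\mathcal N_L}|G(g)-\mathbb EG(g)|\le C\Gamma\|w\|_2.$$

PROOF. The $i$-th summand is $\phi_i(g(w_iX_i))$, where $\phi_i(u)=w_i\phi(\operatorname{mar}(u/w_i,Y_i))$ is $(8\sqrt2/\rho)$-Lipschitz. Apply symmetrization, then (F2), then (F1) to each of the $K$ coordinates. This bounds the expectation of either one-sided supremum by $CK\sqrt L\|w\|_2/\rho$. Changing the $i$-th element changes that supremum by at most $w_i$, so McDiarmid's inequality finishes the proof. □

### A.2 Analysis of the kernel approximation

Write a real or complex polynomial as $p(x)=\sum_a\langle T_a,x^{\otimes a}\rangle$ with symmetric tensors $T_a$, and put

$$\|p\|_*=\sum_a2^a\|T_a\|_F.$$

Symmetrization does not increase the Frobenius norm, so $\|pq\|_*\le\|p\|_*\|q\|_*$. Taking real parts does not increase $\|\cdot\|_*$. A real $p$ equals $\langle\omega,\Phi(\cdot)\rangle$ with $\omega=(2^aT_a)_a$, and $\|\omega\|\le\|p\|_*$.

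Let $\mathcal A(A,I)$ consist of the functions $u:\mathbb B\to[-1,1]$ such that, for each $j=1,\dots,I$, some real polynomial $p_j$ satisfies

$$\sup_{\mathbb B}|u-p_j|\le2^{-j},\qquad\|p_j\|_*\le\exp(A2^j).$$

This class is absolutely convex. The next lemma shows that a Lipschitz nonlinearity multiplies $A$ only by the order of the number of scales.

**Lemma 9.** There is an absolute constant $C_1\ge1$ with the following property. If $A\ge1$, $u\in\mathcal A(A,I+2)$, and $\psi:\mathbb R\to[-1,1]$ is 1-Lipschitz, then $\psi\circ u\in\mathcal A(C_1AI,I)$.

PROOF. Fix $j\le I$ and put $t=j+2$. All pointwise estimates below are on $\mathbb B$, where $|p_t|\le2$.

Since $2\pi-4>2$, the restriction of $\psi$ to $[-2,2]$ extends to a 1-Lipschitz $2\pi$-periodic function bounded by 1. By (F4), it is within $2^{-t}$ of some $T(v)=\sum_{|\lambda|\le D}c_\lambda e^{\mathrm i\lambda v}$ with $D=O(2^t)$ and $|c_\lambda|\le2$. Thus

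$$|\psi(u)-T(p_t)|\le2\cdot2^{-t}.\tag{4}$$

Put $p_0=0$ and $d_r=p_r-p_{r-1}$. Then

$$e^{\mathrm i\lambda p_t}=\prod_{r=1}^te^{\mathrm i\lambda d_r},\qquad|d_r|\le3\cdot2^{-r},\qquad\|d_r\|_*\le\exp(2A2^r).$$

The increments with large norm have small values, so they need few Taylor terms. Choose a positive integer $s=O(t)$ with $2te^{-s}\le2^{-t}/(2D+1)$, and put

$$N_r=\lceil3e^2D2^{-r}\rceil+s,\qquad q_\lambda=\prod_{r=1}^t\ \sum_{a<N_r}\frac{(\mathrm i\lambda d_r)^a}{a!}.$$

As $d_r$ is real, the $r$-th factor differs from $e^{\mathrm i\lambda d_r}$ by at most

$$\frac{|\lambda d_r|^{N_r}}{N_r!}\le\Big(\frac{e|\lambda d_r|}{N_r}\Big)^{N_r}\le e^{-s}.$$

The exponentials have modulus 1, so

$$|q_\lambda-e^{\mathrm i\lambda p_t}|\le(1+e^{-s})^t-1\le2te^{-s}\le\frac{2^{-t}}{2D+1}.$$

Together with (4), this shows that $q=\operatorname{Re}\sum_\lambda c_\lambda q_\lambda$ is within $4\cdot2^{-t}=2^{-j}$ of $\psi\circ u$.

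The $r$-th factor has norm at most $e^D\exp(2A2^rN_r)$. Also $\sum_r2^rN_r\le3e^2Dt+2^{t+1}(s+1)=O(t2^t)$. Hence

$$\ln\|q\|_*\le\ln(4D+2)+tD+2A\sum_r2^rN_r=O(At2^t).$$

Since $t\le3I$ and $2^t=4\cdot2^j$, this is at most $C_1AI2^j$. □

PROOF OF LEMMA 3. For each $y$ we construct $p_y=\langle\omega_y,\Phi\rangle$ with the required values and $\|\omega_y\|\le2k^{1/4}$. Then $\omega=\sum_y\omega_y\otimes e_y$ proves the lemma. There is one construction for each term in the definition of $\theta$.

*The first term.* Let $Z$ be standard Gaussian in $\mathbb R^f$ and put $s^2=8/\ln k$. Define

$$p_y(x)=P\big(\operatorname{mar}(g(x+sZ),y)\le3\rho/4\big).$$

The perturbation changes the margin by at most $\sqrt2s\|W_1Z\|$. The variable $\|W_1Z\|^2$ is a combination of squared standard Gaussians with nonnegative weights of sum at most 1. Jensen's inequality therefore gives $\mathbb Ee^{\|W_1Z\|^2/4}\le\sqrt2$. So the change is at least $\rho/16$ with probability at most

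$$\sqrt2\exp\big(-\rho^2/(2048s^2)\big)=\sqrt2\,k^{-2^{-14}\rho^2}.$$

This gives the required values.

Let $\beta_\alpha$ be the orthonormal Hermite coefficients of $z\mapsto\mathbf 1[\operatorname{mar}(g(sz),y)\le3\rho/4]$, so that $\sum_\alpha\beta_\alpha^2\le1$. The Hermite generating function gives $p_y(x)=\sum_\alpha\beta_\alpha(x/s)^\alpha/\sqrt{\alpha!}$. The symmetric tensor of the degree-$a$ part satisfies

$$\|T_a\|_F^2=\sum_{|\alpha|=a}\frac{\beta_\alpha^2}{s^{2a}\alpha!}\cdot\frac{\alpha!}{a!}\le\frac1{s^{2a}a!}.$$

Hence $\|\omega_y\|^2=\sum_a4^a\|T_a\|_F^2\le e^{4/s^2}=\sqrt k$.

*The second term.* Put $I_0=\lceil\log_2(128/\rho)\rceil$ and $\ell=I_0+2L$. We claim that

$$\mathcal F_l\subseteq\mathcal A\big((C_1\ell)^{l-1},\,I_0+2(L-l+1)\big),\qquad l=1,\dots,L.\tag{5}$$

For $l=1$, the functions are linear and have $\|\cdot\|_*\le2$. A function in $\mathcal F_{l+1}$ has the form $\sum_iv_i\|w_i\|\sigma(u_i)$, where $u_i\in\mathcal F_l$, the $w_i$ are the rows of $W_l$, and $v$ is the output row. By Cauchy–Schwarz, $\sum_i|v_i|\|w_i\|\le1$. Lemma 9 with $\psi=\min\{1,\sigma\}$ and absolute convexity now give the induction step.

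For $j\ne y$, the function $u_j=(g_y-g_j)/2$ lies in the class on the right of (5) with $l=L$. Apply Lemma 9 once more, with

$$\psi(v)=\min\{\rho/16,\ \max\{0,\ 13\rho/32-v\}\}.$$

We obtain a polynomial $P_j$ within $\rho/128$ of $\psi(u_j)$, with $\ln\|P_j\|_*\le256(C_1\ell)^L/\rho$. Put $q_j=\frac1{10}+\frac45\cdot\frac{16}\rho P_j$. On $\mathbb B$:

- $0\le q_j\le1$;
- $q_j\ge4/5$ when $g_y-g_j\le11\rho/16$;
- $q_j\le1/5$ when $g_y-g_j\ge13\rho/16$.

Moreover, $\|q_j\|_*+\|1-q_j\|_*\le e^E$ with $E=C(C_1\ell)^L/\rho$.

Put $Q=\lfloor\ln k/(4KE)\rfloor$ and define

$$\pi_j=\sum_{0\le a\le Q/2}\binom Qa q_j^a(1-q_j)^{Q-a},\qquad p_y=1-\prod_{j\ne y}\pi_j.$$

Then $0\le p_y\le1$ on $\mathbb B$, and $\|p_y\|_*\le1+e^{KEQ}\le2k^{1/4}$.

If the margin is at most $11\rho/16$, Hoeffding's inequality gives $\pi_j\le e^{-Q/6}$ for some $j$. If it is at least $13\rho/16$, it gives $\pi_j\ge1-e^{-Q/6}$ for every $j$. In both cases the error of $p_y$ is at most $Ke^{-Q/6}\le2Kk^{-1/(24KE)}$. Since $\ell=O(L+\ln(1/\rho))$, the exponent $1/(24KE)$ is at least the second term of $\theta$ when $C_0$ is large enough. □

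### A.3 Analysis of the rounding algorithm

PROOF OF PROPOSITION 4. Let $z^0$ be the vector $z$ after Step 2, and put $\mu'=z^0/k$.

*Steps 1 and 2.* The $M$ draws are independent, and the average of their distributions is $\mu$. Apply Lemma 8 with weights $1/M$ to two ramps. One falls from 1 to 0 on $[\rho/2,5\rho/8]$, and the other does so on $[7\rho/8,\rho]$. We have $M\ge k^2$, and Step 2 moves mass less than $k/M\le1/k$. So with probability at least $1-\delta/2$, all $g\in\mathcal N_L$ satisfy

$$\hat{\mathcal L}^{\rho/2}_\mu(g)\le\hat{\mathcal L}^{5\rho/8}_{\mu'}(g)+\frac{C\Gamma}k,\qquad\hat{\mathcal L}^{7\rho/8}_{\mu'}(g)\le\hat{\mathcal L}^{\rho}_\mu(g)+\frac{C\Gamma}k.\tag{6}$$

Now condition on $z^0$. Its support $\mathcal U$ has at most $2k^2$ nodes and contains $\mathcal S$.

*A finite family of losses.* If $\mathcal F_L$ fat-shatters $v$ points of $\mathbb B$ at scale $\tau$, then (F1) gives $v\tau\le3\sqrt{Lv}$, so $v\le9L/\tau^2$. Use (F3) to cover each output coordinate on $\mathcal U$ at radius $\rho/64$. Choose one network from each product of covering balls that contains one. This gives a finite set $\mathcal C\subseteq\mathcal N_L$ with

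$$\ln|\mathcal C|\le CKL\rho^{-2}\ln^2(2k/\rho).$$

Each $g\in\mathcal N_L$ has a representative $g'\in\mathcal C$ whose margins on $\mathcal U$ are within $\rho/16$ of its own.

For $g'\in\mathcal C$, take $p$ and $\omega$ from Lemma 3. For $i\in\mathcal U$, put $F_i=1$ if the margin of $g'$ at $i$ is at most $11\rho/16$. Put $F_i=0$ if it is at least $13\rho/16$, and $F_i=p(x_i,y_i)$ otherwise. Every $g$ represented by $g'$ satisfies

$$\mathbf 1[\operatorname{mar}(g(x_i),y_i)\le5\rho/8]\le F_i\le\mathbf 1[\operatorname{mar}(g(x_i),y_i)\le7\rho/8].\tag{7}$$

Moreover, $F_i=\langle\omega,\Psi_i\rangle+r_i$ with $|r_i|\le\epsilon:=2Kk^{-\theta}$.

*Step 3.* Round $j$ changes $\sum_iz_iF_i$ by $\langle w_j,\sum_t\chi_tb_t\rangle$, where

$$w_j=3\cdot2^{-j}\big(\omega,\ (r_{u_t}-r_{v_t})_t\big).$$

This vector is determined before the round. There are at most $2^{j-1}k$ pairs, so $\|w_j\|^2\le9\cdot4^{-j}(\|\omega\|^2+2^{j+1}k\epsilon^2)$. These deterministic bounds sum to at most

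$$V=3\|\omega\|^2+18k\epsilon^2\le CK^2k^{1-2\theta},$$

where we used $\theta\le1/4$.

Put $Y=\sum_{i\in\mathcal S}F_i-\sum_iz^0_iF_i$. Applying (2) conditionally in each round gives $\mathbb Ee^{\lambda Y}\le e^{20\lambda^2V}$ for all real $\lambda$. Hence $P(|Y|>\sqrt{80Vs})\le2e^{-s}$.

Take $s=\ln(4|\mathcal C|/\delta)$ and a union bound over $\mathcal C$. With probability at least $1-\delta/2$, we have $|Y|/k\le C\varepsilon_k$ for every representative. By (7), all $g\in\mathcal N_L$ then satisfy

$$\hat{\mathcal L}^{5\rho/8}_{\mu'}(g)\le\hat{\mathcal L}^{7\rho/8}_{\mathcal S}(g)+C\varepsilon_k,\qquad\hat{\mathcal L}^{5\rho/8}_{\mathcal S}(g)\le\hat{\mathcal L}^{7\rho/8}_{\mu'}(g)+C\varepsilon_k.$$

Combine these with (6), using $\Gamma/k\le\varepsilon_k$ and the monotonicity of the loss in the margin. □

### A.4 Analysis of the test risk

PROOF OF LEMMA 2. Suppose $\|H_i-H_j\|_2\le r$. For each label, the margins at $i$ and $j$ differ by at most $\sqrt2\Lambda(h)r<3\gamma/8$. The two label distributions are within total variation distance $\min\{1,\frac{Kc}2\|H_i-H_j\|_2\}$. So the expected margin-0 loss at $i$ exceeds the expected margin-$3\gamma/8$ loss at $j$ by at most the cost of $(i,j)$. For more distant pairs this is trivial, since their cost is 1. Averaging over an optimal coupling proves the first claim.

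For the second claim, divide a maximum flow by $|\mathcal P|$. This is a partial coupling of mass $flow(\mathcal P)/|\mathcal P|$, supported on pairs of cost at most $\frac{Kc}2\Delta(\mathcal P)$. Couple the remaining marginals arbitrarily, at cost at most 1 per unit of mass. □

PROOF OF THEOREM 5. Since $\mu$ is independent of the labels, Lemma 8 applies with weights $\mu_i$ on its support. Use the ramp that falls from 1 to 0 on $[3\rho/8,\rho/2]$. With probability at least $1-\delta/2$, all admissible pairs satisfy

$$\mathcal L^{3\gamma/8}_\mu(h)\le\hat{\mathcal L}^{\gamma/2}_\mu(h)+C\Gamma\|\mu\|_2.$$

Conditionally on the labels, apply Proposition 4 with failure probability $\delta/2$. Chaining Lemma 2, this inequality, and Proposition 4 gives (3). If $\Lambda(h)=0$, then $h=0$ and both losses in (3) equal 1, so there is nothing to prove. □

PROOF OF COROLLARY 6. We have $\|\mu\|_2^2\le\max_i\mu_i\le1/N$. The uniform distribution on $\mathcal P$ is feasible for the minimization that defines $\mu$. The result follows from Theorem 5, the monotonicity of $\operatorname{Shift}_r$ in $r$, and the second claim of Lemma 2. □

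### A.5 Analysis of the lower bounds

Both constructions use an edgeless graph, so that $H=X$.

PROOF OF PROPOSITION 1. Let every $H_i=1\in\mathbb R$, and let $\eta_1=\eta_2=1/2$. There are networks with $R(h)=1$ and outputs $(1,0)$ and $(-1,0)$, using one unit in each hidden layer. Both have test risk $1/2$.

Their empirical losses at margin $1/2$ are $\frac12\pm\frac{\Sigma}{2k}$, where $\Sigma$ is a sum of $k$ independent uniform signs. Since $\mathbb E\Sigma^2=k$ and $\mathbb E\Sigma^4\le3k^2$, the Paley–Zygmund inequality gives $P(\Sigma^2\ge k/4)\ge3/16$. □

PROOF OF THEOREM 7. Put $t=\lceil\log_22k\rceil\le3\log_2k$. For each $x\in\{0,1\}^t$, create one test node and $n/2^t$ training nodes with feature $(x,\sqrt t)$. Here $n$ is any multiple of $2^t$. All labels equal 1. Then $B=\sqrt{2t}$, and uniform $\mu$ has zero shift.

Let $\nu$ be the uniform distribution on the cube minus the empirical distribution of $\mathcal S$. The latter has at most $k$ atoms, so

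$$\sum_x\nu(x)^2\ge\frac1k-2^{-t}\ge\frac1{2k}.$$

By Parseval's identity, some $w\in\{0,1\}^t$ has $|\sum_x\nu(x)(-1)^{\langle w,x\rangle}|\ge(2k)^{-1/2}$. So one of the at most $t+1$ level sets of $\langle w,x\rangle$ has $\nu$-mass at least $(2k)^{-1/2}/(t+1)$ in absolute value.

A level set is the difference of two consecutive sublevel sets, and $\nu$ has total mass zero. Hence, for some $a\in\{0,\dots,t-1\}$, either $\{\langle w,x\rangle\le a\}$ or its complement is a set $\mathcal E$ with

$$\nu(\mathcal E)\ge\frac1{2(t+1)\sqrt{2k}}\ge\frac1{12\sqrt k\log_2k}.$$

Put $u=\pm\big(w,-(a+\frac12)/\sqrt t\big)$, so that $\|u\|\le\sqrt{2t}$. Choose the sign so that $\langle u,(x,\sqrt t)\rangle$ is at most $-1/2$ on $\mathcal E$ and at least $1/2$ elsewhere.

The classifier $h(z)=(\langle u,z\rangle,0)$ has a depth-$L$ realization with $\prod_l\|W_l\|_F\le2^{L/2}\|u\|$. This is immediate for $L=1$. For $L\ge2$, compute $\sigma(\pm\langle u,z\rangle)$, copy the two units through the hidden layers, and subtract them at the end.

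With $\gamma=1/4$, we get

$$\frac{\gamma}{R(h)}\ge\frac1{8t\,2^{L/2}}\ge\frac{c_L}{\log_2k}\ge\rho,$$

so $(h,\gamma)$ is admissible. At margins 0 and $\gamma$, its loss is the indicator of $\mathcal E$. The gap therefore equals $\nu(\mathcal E)$. □
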